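# Minimax-Optimal Local Planning under Low Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with local access may call a simulator only at states it has already seen. Consider a discounted MDP with effective horizon $H=1/(1-\gamma)$, $d$ features and inherent Bellman error $\mathcal I$. The main theorem of Hao et al. [2022] bounds the policy error by $\varepsilon+\widetilde O(\sqrt d\,H^2\mathcal I)$ after $\widetilde O(d^3H^7/\varepsilon^2)$ local queries. Under the same assumptions, and for every $\varepsilon\le\sqrt H$, we obtain error $\varepsilon+\widetilde O(\sqrt d\,H\mathcal I)$ after $\widetilde O(d^2H^3/\varepsilon^2)$ local queries. Both bounds are optimal up to logarithmic factors, even among planners with a generative model. The algorithm runs in polynomial time, does not know $\mathcal I$, and returns a stationary deterministic policy. Its query cost does not depend on the number of states or actions.

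## 1 Introduction

The cost of planning with a simulator may depend on where the simulator can be called. Two protocols are standard.

- *Random access.* The planner is given all states and their features, and may query any of them. This is also called a generative model.
- *Local access.* The planner starts from one state and learns of other states only when the simulator returns them.

Local access requires little more than saving and restoring checkpoints. Hao et al. [2022] studied it under low *inherent Bellman error* (IBE) and proposed Confident-LSVI, a form of least-squares value iteration on a growing coreset. Their query bound is far from the known lower bounds, and they asked whether local access makes the problem intrinsically harder (their Remark 5.3).

We show that it does not, for any accuracy $\varepsilon\le\sqrt H$. Our algorithm, Weighted Confident-LSVI, saves a factor $dH^4$ in queries and a factor $H$ in the misspecification error, up to logarithms. To our knowledge, the resulting query bound was previously available only for exactly linear MDPs, with random access, an optimal-design oracle and $\varepsilon\le1/H$ [Kitamura et al., 2023].

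The algorithm keeps all its samples and scales its uncertainty check by an estimated variance. The main difficulty is that low IBE gives no linear transition model. Even the probability of leaving the explored region need not be a function of the features. Our analysis rests on two facts.

1. Rescaling a truncated value function shows that its square, and its excess over any threshold, have nearly linear backups.
2. A quadratic error bound can be propagated through one transition using only $O(\log H)$ of its tangent lines. Each tangent is a linear inequality, to which the first fact applies.

## 2 Related Work

We group earlier results by their structural assumption.

**Low inherent Bellman error** The notion goes back to Munos and Szepesvári [2008]. Zanette et al. [2020] gave a finite-horizon online algorithm that needs $\mathcal I$ and has no known efficient implementation. For exact completeness of the untruncated linear class, polynomial-time online algorithms exist for a constant number of actions [Golowich and Moitra, 2024] and for general finite action sets [Fan, 2026]. The latter uses $\widetilde O(H^{13}B^{10}d^{17}/\varepsilon^2)$ episodes, where $B$ is a coefficient bound. Both works combine value functions into auxiliary functions with linear backups, and our Lemma 6.1 is in that spirit.

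**Linear MDPs** With random access, Taupin et al. [2022] use $\widetilde O(d^2H^4/\varepsilon^2)$ queries. Kitamura et al. [2023] reduce this to $\widetilde O(d^2H^3/\varepsilon^2)$, matching the lower bound of Weisz et al. [2022]. In the episodic online setting, the optimal regret of He et al. [2023] corresponds to a leading term of $d^2H^4/\varepsilon^2$ transitions.

**$Q_\pi$-realizability** Yin et al. [2022] introduced the coreset method for local planning. If the action values of all policies are $\iota$-close to linear, Weisz et al. [2022] obtain error $\varepsilon+\widetilde O(\sqrt d\,H\iota)$ from $\widetilde O(d^2H^6/\varepsilon^2)$ local queries. Their planner also avoids discarding its work when the coreset grows. Their assumption is incomparable with low IBE.

**Additional related works** We borrow several known techniques:

- variance-weighted regression with two estimated moments [Zhou et al., 2021];
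- weights computed from a pilot value function [Kitamura et al., 2023];
- the total variance bound [Azar et al., 2013];
- repeated halving of the error [Sidford et al., 2018];
- keeping all iterates to save a horizon factor [Scherrer and Lesner, 2012];
- acting greedily on a maximum of action-value functions [Barreto et al., 2017].

## 3 Problem Setting

**Notation** Write $[y]_+=\max(y,0)$ and $\|y\|_\Lambda=(y^\top\Lambda y)^{1/2}$. The symbol $\widetilde O$ hides factors polylogarithmic in $dbH/\varepsilon$, with $b$ defined below.

**Infinite-horizon MDP** The state space $\mathcal S$ is countable, the action set $\mathcal A$ is finite, and the initial state is $s_0$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A pair $x=(s,a)$ yields a reward $r\in[0,1]$ with mean $R(x)$ and a next state $s'\sim P(\cdot|x)$. For a function $g$ of the state, $Pg(x)$ and $\operatorname{Var}_x(g)$ are the mean and variance of $g(s')$. The value of a policy $\pi$ is $V_\pi$, and $V^*,Q^*$ are the optimal values.

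**Linear function approximation** The features $\phi(x)\in\mathbb R^d$ satisfy $\|\phi(x)\|_2\le1$. For $w\in\mathbb R^d$ let

$$Q_w(x)=\phi(x)^\top w,\qquad U_w(s)=\Big[\max_aQ_w(s,a)\Big]_+,\qquad V_w=\min(U_w,H).$$

At each state, $w\mapsto U_w(s)$ is subadditive, positively homogeneous and 1-Lipschitz.

**Definition 3.1** (Inherent Bellman error). For a known bound $b$,

$$\mathcal I=\sup_{v\in\mathbb R^d}\ \inf_{\|w\|_2\le b}\ \|Q_w-R-\gamma PV_v\|_\infty .$$

This is Definition 3.1 of Hao et al. [2022], since $R+\gamma PV_v$ is the Bellman backup of $Q_v$ truncated to $[0,H]$. We take $b\ge1$, as enlarging $b$ cannot increase $\mathcal I$.

**Definition 3.2** (Local access). The planner may evaluate $\phi(s,a)$ and query $(s,a)$ whenever $s$ is $s_0$ or was returned by an earlier query. Each query returns a fresh independent draw of $(r,s')$.

## 4 Algorithm

The algorithm has levels $j=0,\dots,J$, where $J=\lfloor1+\frac12\log_2H\rfloor$. Level $j$ works at the scale $u_j=2^{1-j}H$, so $u_0=2H$ and $\sqrt H\le u_J<2\sqrt H$.

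Each level has its own coreset $\mathcal C_j$. An entry $i\in\mathcal C_j$ holds a pair $x_i$, a weight $\omega_i\ge1$, and $m$ samples drawn at $x_i$. Entries are never changed or removed. For a target $f(r,s')$, let $\hat f_i$ be its average over the samples of entry $i$, and define

$$\Lambda_j=\lambda I_d+\sum_{i\in\mathcal C_j}\frac{\phi(x_i)\phi(x_i)^\top}{\omega_i^2},\qquad \mathrm{LS}_j(f)=\Lambda_j^{-1}\sum_{i\in\mathcal C_j}\frac{\phi(x_i)\hat f_i}{\omega_i^2}.$$

Value functions inside a target are evaluated at $s'$.

**Algorithm details** Level $0$ starts from $w_{0,0}=0$ and uses the weight function $\psi_0\equiv1$. Level $j\ge1$ starts from $w_{j,0}=w_{j-1,K}$. With $w=w_{j,0}$, it uses

$$\hat\nu_j(x)=\phi(x)^\top\mathrm{LS}_0(\gamma V_w^2)-\big(\phi(x)^\top\mathrm{LS}_0(\gamma V_w)\big)^2,\qquad \psi_j(x)=\sqrt{1+[\hat\nu_j(x)]_+/u_j^2}. \tag{4.1}$$

A pair $x$ *fails check $j$* if $\|\phi(x)\|_{\Lambda_j^{-1}}>\psi_j(x)$. If no observed pair fails, the level computes

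$$w_{j,k}=\mathrm{LS}_j\big(r+\gamma V_{w_{j,k-1}}\big),\qquad k=1,\dots,K, \tag{4.2}$$

and defines a policy, with ties broken in a fixed order:

$$\pi_j(s)=\operatorname*{argmax}_a\ \max_{1\le k\le K}\big(Q_{w_{j,k}}(s,a)-\gamma^kH\big). \tag{4.3}$$

**Algorithm 1** Weighted Confident-LSVI

```
Input: λ, m, K, n
 1: O ← {s0}; all coresets are empty
 2: for j = 0, ..., J do                                          (*)
 3:     form w_{j,0} and the weight function ψ_j
 4:     if some x in O × A fails check j then
 5:         query x m times and add the next states to O
 6:         add x to C_j with these samples and the weight ψ_j(x)
 7:         restart from (*) with j = 0
 8:     compute w_{j,1}, ..., w_{j,K} by (4.2) and π_j by (4.3)
 9: for each j, run n rollouts of π_j from s0, each of K steps
10: add all visited states to O
11: if some x in O × A fails some check, restart from (*) with j = 0
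12: return the π_j with the largest average discounted return in line 9
```

**Remark 4.1.** A *pass* is one execution from $(*)$ until the next restart or the return. A pass *clears* level $j$ if it reaches line 8 at that level. In that case, let $\mathcal H_j$ be the set of all states at which no action fails any of the checks $0,\dots,j$. It contains $s_0$ and every next state stored in a coreset. The sets $\mathcal H_j$, the functions $\psi_j$ and the vectors $w_{j,k}$ depend on the pass.

## 5 Analysis

Fix $\varepsilon\in(0,\sqrt H]$ and $\delta\in(0,1)$. We make no attempt to optimize constants. Set

$$\beta=\frac{\varepsilon}{10^5H^{3/2}},\qquad \lambda=\frac{\beta^2}{b^2},\qquad C=\lceil4d\ln(2+2/\lambda)\rceil,\qquad L=3+2\log_2H,$$

$$W=H\sqrt{C/\lambda}+2b,\qquad D=2\ln\frac{9L\,4^C}{\delta}+2(d+1)\ln\Big(1+\frac{16W\sqrt C}{\beta}\Big),$$

$$m=\Big\lceil\frac D{\beta^2}\Big\rceil,\qquad K=\Big\lceil H\ln\frac{16H}\varepsilon\Big\rceil,\qquad n=\Big\lceil\frac{50H^2}{\varepsilon^2}\ln\frac{12L^2C}\delta\Big\rceil .$$

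The number of restarts is bounded on every run.

**Lemma 5.1.** Each coreset has at most $C$ entries. There are at most $2LC$ passes, and at most $LC$ of them reach line 9.

Our main result is the following.

**Theorem 5.2** (Policy error and query cost). Algorithm 1 makes at most

$$N=LCm+L^2CnK=\widetilde O\left(\frac{d\,(d+\ln(1/\delta))}{\varepsilon^2(1-\gamma)^3}\right)$$

local queries. With probability at least $1-\delta$, its output $\hat\pi$ satisfies

$$V^*(s_0)-V_{\hat\pi}(s_0)\le\varepsilon+10^4L\sqrt C\,H\mathcal I=\varepsilon+\widetilde O\left(\frac{\sqrt d\,\mathcal I}{1-\gamma}\right). \tag{5.1}$$

**Query cost** No parameter depends on $\mathcal I$. Error $\widetilde O(\sqrt d\,H\mathcal I)$ is reached with $\widetilde O(dH/\mathcal I^2+d^2H^2)$ queries at constant confidence. Hao et al. [2022] use $\widetilde O(d^2H^3/\mathcal I^2)$ queries for an error that is $H$ times larger.

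The next proposition shows that both parts of the theorem are tight up to logarithms. Its constructions are known [Weisz et al., 2022; Du et al., 2020; Lattimore et al., 2020]. We include proofs to confirm that they apply under Definition 3.1.

**Proposition 5.3** (Lower bounds). Let $d\ge2$ and $H\ge2$. Consider planners with random access that return a stationary policy.

1. Let $\varepsilon\le H/128$. If a planner makes at most $2^{-16}(d-1)^2H^3/\varepsilon^2$ queries, then on some instance with $\mathcal I=0$ and $b=2\sqrt d\,H$ its error exceeds $\varepsilon$ with probability at least $1/7$.
2. Let $A\ge8$ be an integer and $0<\iota\le2\sqrt{\ln A/(d-1)}$. If a planner makes at most $A/8$ queries, then on some instance with $\mathcal I\le\iota$ and $b=2H$ its error is at least $\frac14H\iota\sqrt{(d-1)/\ln A}$ with probability at least $1/2$.

**Computational cost** At most $N+1$ states are observed. Within one level of one pass, the checks cost $O(d^2|\mathcal A|N)$ operations and value iteration costs $O(Kd|\mathcal A|N)$. A rollout step costs $O(Kd|\mathcal A|)$. The total is $\widetilde O(d^2(d+H)|\mathcal A|N)$ arithmetic operations.

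### 5.1 Comparison to Existing Results

Logarithmic factors are omitted in the table.

| Work | Assumption | Access | Queries | Error beyond $\varepsilon$ |
|---|---|---|---|---|
| Hao et al. [2022] | low IBE | local | $d^3H^7/\varepsilon^2$ | $\sqrt d\,H^2\mathcal I$ |
| Weisz et al. [2022] | $Q_\pi$-realizability | local | $d^2H^6/\varepsilon^2$ | $\sqrt d\,H\iota$ |
| Kitamura et al. [2023], $\varepsilon\le1/H$ | linear MDP | random, design oracle | $d^2H^3/\varepsilon^2$ | exact model only |
| **Theorem 5.2**, $\varepsilon\le\sqrt H$ | low IBE | local | $d^2H^3/\varepsilon^2$ | $\sqrt d\,H\mathcal I$ |

- *Comparison to Kitamura et al. [2023].* Linear MDPs have $\mathcal I=0$, so Theorem 5.2 covers them without a design over the whole state space. Their policy is non-stationary and is near-optimal from every state. Ours is stationary and, as is usual in local planning, is evaluated at $s_0$.
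- *Comparison to Hao et al. [2022].* The coreset, the uncertainty check and the final rollouts come from their algorithm. Their analysis applies the IBE condition to virtual value functions that are altered outside the explored region. Definition 3.1 concerns only globally linear $Q_v$, and it does not control backups of general functions of that region, as the next example shows. We therefore argue differently and use only their coreset size bound.

**Example 5.4.** Let $d=2$, with two actions and zero rewards. Both actions at $s_0$ have feature $e_1$. For $p,q\in\{0,1\}$, the state $z_{pq}$ has action features $pe_2$ and $-qe_2$, and always moves to $z_{00}$. From $s_0$, one action moves uniformly to $\{z_{10},z_{01}\}$ and the other uniformly to $\{z_{11},z_{00}\}$.

Both actions give $PV_v=\frac12\min(|v_2|,H)$, so $\mathcal I=0$ with $b=H$. Yet they reveal the direction $e_2$ with probabilities $1$ and $1/2$, although their features are equal.

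## 6 Proof Sketch

This section states the lemmas and derives Theorem 5.2 from them. Appendix A proves each lemma in full.

Put $\zeta=\sqrt C\,\mathcal I$ and $\xi=9\beta+16\zeta$. Call level $j$ *reliable* if $u_j\ge2\cdot10^4HL\zeta$. If level $0$ is not reliable, the bound in (5.1) exceeds $H$ and holds trivially. We therefore assume that it is reliable, so $L\zeta\le10^{-4}$. We then have

$$\beta H\le10^{-5},\qquad \mathcal I\le1,\qquad \beta H+\xi\le\tfrac14,\qquad L\le4\sqrt H\le4u_j,\qquad \gamma^K\le\frac{\varepsilon}{16H}\le\frac1{16}. \tag{6.1}$$

**Step 1: Regression** Let $\mathcal F$ consist of the targets

$$r+\gamma V_v(s'),\qquad \gamma[V_v(s')-t]_+,\qquad \gamma V_v(s')^2/H,\qquad\text{for }\|v\|_2\le W,\ t\in[0,H].$$

They all take values in $[0,H]$. Write $\bar f(x)=\mathbb E[f(r,s')\mid x]$.

**Lemma 6.1** (Consequences of low IBE).

(a) For each $f\in\mathcal F$ there is $\theta$ with $\|\theta\|_2\le8b$ and $\|\bar f-Q_\theta\|_\infty\le8\mathcal I$.

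(b) There is $w^\circ$ with $\|w^\circ\|_2\le b$ such that $Q^\circ=Q_{w^\circ}$ and $V^\circ=V_{w^\circ}$ satisfy

$$\|Q^\circ-R-\gamma PV^\circ\|_\infty\le\mathcal I,\qquad \|V^\circ-V^*\|_\infty\le H\mathcal I .$$

Fix such a $w^\circ$, which does not depend on the data, and let $\sigma(x)^2=\gamma\operatorname{Var}_x(V^\circ)$. Note that $|Q^\circ|\le H+\mathcal I\le2H$.

Let $\widehat{\mathrm{sd}}_i(f)$ be the standard deviation of $f$ under the empirical distribution of entry $i$. Put $S_j(f)=\max_{i\in\mathcal C_j}\widehat{\mathrm{sd}}_i(f)/\omega_i$, with $S_j(f)=0$ for an empty coreset.

**Lemma 6.2** (Uniform regression bound). With probability at least $1-2\delta/3$, the following hold throughout the run.

(a) For every $j$, every $f\in\mathcal F$, every $x$ and every $\psi\ge\max(1,\|\phi(x)\|_{\Lambda_j^{-1}})$,

$$|\phi(x)^\top\mathrm{LS}_j(f)-\bar f(x)|\le\psi\,\big(2\beta S_j(f)+\xi\big).$$

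(b) Every entry satisfies $\widehat{\mathrm{sd}}_i(\gamma V^\circ)\le\sqrt2\,\sigma(x_i)+1$.

Uniformity over $\mathcal F$ is what allows the samples to be reused. Lemmas 6.3–6.7 are deterministic statements on this event.

**Step 2: Leaving the explored region** We do not bound the probability that an arbitrary action leaves $\mathcal H_j$. We bound instead the expected amount by which the next state violates a given linear inequality. Define

$$h_{v,\tau}=[\min(U_v,2H)-\tau]_+ .$$

**Lemma 6.3.** Suppose a pass clears level $j$. Let $\|v\|_2\le W$ and $\tau\ge0$. If $Q_v\le\tau$ on $\mathcal H_j\times\mathcal A$, then $\gamma Ph_{v,\tau}\le2\xi$ on $\mathcal H_j\times\mathcal A$.

Applying this to tangents of a parabola gives the central lemma. Its negative variance term will cancel the variance-dependent part of the regression error.

**Lemma 6.4** (Quadratic comparison). Suppose a pass clears level $j$. Let $\|w\|_2\le W-2b$, $0\le c\le1/(2H)$ and $B\ge cH^2$. If $|Q_w-Q^\circ|\le B-c(Q^\circ)^2$ on $\mathcal H_j\times\mathcal A$, then on the same set

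$$\gamma P|V_w-V^\circ|\le\gamma B-c(Q^\circ)^2-\tfrac34c\,\sigma^2+10cH+\mathcal I+4L\xi .$$

**Step 3: Induction over levels** The weight functions change between passes, but they can all be compared with the fixed function $\sigma$. This is why old entries remain valid.

**Lemma 6.5** (Weights). Let $j\ge1$. Suppose a pass clears level $j-1$ and $|Q_{w_{j,0}}-Q^\circ|\le u_j$ on $\mathcal H_{j-1}\times\mathcal A$. Then on that set

$$\frac{\sigma}{3u_j}\le\psi_j\le4+\frac{\sigma}{u_j}. \tag{6.2}$$

Let $\eta_j=150(\beta u_j+L\zeta)$. For a reliable level,

$$88H\eta_j\le(0.132+0.66)\,u_j\le u_j. \tag{6.3}$$

**Lemma 6.6** (Value iteration). In every pass that clears a reliable level $j$, the following hold on $\mathcal H_j\times\mathcal A$:

$$|Q_{w_{j,k}}-Q^\circ|\le\gamma^ku_j+22H\eta_j-\frac{2\eta_j}H(Q^\circ)^2\qquad(0\le k\le K), \tag{6.4}$$

$$|Q_{w_{j,k}}-R-\gamma PV_{w_{j,k-1}}|\le\eta_j\Big(1+\frac{\sigma^2}H\Big)\qquad(1\le k\le K). \tag{6.5}$$

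**Step 4: The returned policy** In a pass that reaches line 9, let $p_j$ be the probability that a fresh $K$-step rollout of $\pi_j$ from $s_0$ visits a state outside $\mathcal H_J$.

**Lemma 6.7.** In such a pass, every reliable level $j$ satisfies

$$V^*(s_0)-V_{\pi_j}(s_0)\le29H\eta_j+4\gamma^KH+Hp_j .$$

*Proof of Theorem 5.2.* The query bound follows from Lemma 5.1 and $J+1\le L$.

Condition on the history before an execution of line 9. By Hoeffding's inequality, each of the following fails with probability at most $\delta/(6L^2C)$ for a given $j$:

- the average return of $\pi_j$ is within $\varepsilon/10$ of its expected $K$-step return;
- the fraction of its rollouts that leave $\mathcal H_J$ is within $\varepsilon/(10H)$ of $p_j$.

There are at most $LC$ executions and $L$ levels. Hence all these statements and Lemma 6.2 hold together with probability at least $1-\delta$. In the last pass no rollout leaves $\mathcal H_J$, so $Hp_j\le\varepsilon/10$ for every $j$.

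Let $j$ be the largest reliable level. Either $j=J$ and $u_j<2\sqrt H$, or level $j+1$ is unreliable and $u_j<4\cdot10^4HL\zeta$. In both cases $H\beta u_j\le2\cdot10^{-5}\varepsilon+0.4HL\zeta$. Therefore

$$29H\eta_j\le0.087\,\varepsilon+6090\,HL\zeta .$$

Truncating a return at $K$ steps lowers it by at most $\gamma^KH\le\varepsilon/16$. Line 12 thus ensures $V_{\hat\pi}(s_0)\ge V_{\pi_j}(s_0)-\varepsilon/5-\varepsilon/16$. By Lemma 6.7,

$$V^*(s_0)-V_{\hat\pi}(s_0)\le\Big(0.087+\tfrac14+\tfrac1{10}+\tfrac15+\tfrac1{16}\Big)\varepsilon+6090\,HL\zeta\le\varepsilon+10^4HL\zeta .\qquad\square$$

## 7 Discussion

For $\varepsilon\le\sqrt H$, local planning under low IBE has the same minimax query cost, up to logarithms, as planning in a linear MDP with a generative model.

The result has two limits. For $\varepsilon>\sqrt H$ we can only run the algorithm at accuracy $\sqrt H$. This costs $\widetilde O(d^2H^2)$ queries, which improves on Hao et al. [2022] but does not match the lower bound. Also, Lemma 6.1 uses the truncation and the supremum over all $v$ in their definition of IBE. We make no claim for the untruncated variant.

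## A Proofs

### A.1 Proof of Lemma 5.1

The vectors $\phi(x_i)/\omega_i$ of one coreset, in order of insertion, satisfy the hypothesis of Lemma B.1. Hence $|\mathcal C_j|\le C$, and line 7 is executed at most $(J+1)C$ times.

The quantities in lines 3 and 8 depend only on the coresets. After a restart from line 11, the next pass therefore applies the same checks to the enlarged set $O$, and must add an entry. So line 11 also causes at most $(J+1)C$ restarts. The claims follow from $J+1\le L-1$. $\square$

### A.2 Proof of Lemma 6.1

(a) Call a function $F$ on pairs *$M$-linear* if $\|F-Q_\theta\|_\infty\le M\mathcal I$ for some $\|\theta\|_2\le Mb$. If each $F_l$ is $M_l$-linear, then a finite combination $\sum_la_lF_l$ is $(\sum_l|a_l|M_l)$-linear. By compactness of the parameter ball, uniform limits of $M$-linear functions are $M$-linear.

The infimum in Definition 3.1 is attained, so $R+\gamma PV_v$ is 1-linear for every $v$. Subtracting the case $v=0$ shows that $\gamma PV_v$ is 2-linear.

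For $0<t\le H$, homogeneity gives $\min(U_v,t)=\frac tHV_{(H/t)v}$. Therefore

$$[V_v-t]_+=V_v-\tfrac tH\,V_{(H/t)v},$$

and $\gamma P[V_v-t]_+$ is 4-linear. This also holds for $t=0$. Finally,

$$\frac{V_v^2}{H}=\frac2H\int_0^H[V_v-t]_+\,dt .$$

The Riemann sums converge uniformly over states, so $\gamma P(V_v^2)/H$ is 8-linear.

(b) For $\|v\|_2\le b$, let

$$\Gamma(v)=\{w:\ \|w\|_2\le b,\ \|Q_w-R-\gamma PV_v\|_\infty\le\mathcal I\}.$$

These sets are nonempty and convex. The graph of $\Gamma$ is closed because the sup norm above is Lipschitz in $(v,w)$. Kakutani's fixed point theorem gives $w^\circ\in\Gamma(w^\circ)$. Since $V^*$ takes values in $[0,H]$,

$$\|V^\circ-V^*\|_\infty\le\|Q^\circ-Q^*\|_\infty\le\mathcal I+\gamma\|V^\circ-V^*\|_\infty .$$

Rearranging proves the last claim. $\square$

### A.3 Proof of Lemma 6.2

*A net.* Let $\rho=\beta/(4\sqrt C)$. In the sup norm, the first two types of target are 1-Lipschitz in each of $v$ and $t$, and the third is 2-Lipschitz in $v$. Nets of radius $\rho/2$ for $v$ and $t$ thus give a $\rho$-net $\mathcal N\subseteq\mathcal F$ with

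$$|\mathcal N|\le3(1+4W/\rho)^{d+1}.$$

*Concentration.* Fix a level $j$ and $g\in\mathcal N$. For $1\le i\le C$, let $Z_i$ be the least $z\ge0$ for which the $i$-th entry of $\mathcal C_j$ satisfies

$$|\hat g_i-\bar g(x_i)|\le\widehat{\mathrm{sd}}_i(g)\sqrt{2z/m}+3Hz/m .$$

Set $Z_i=0$ if this entry is never created.

Given the history before its samples are drawn, the pair $x_i$ is fixed and the samples are i.i.d. By Lemma B.2, the conditional probability of $Z_i>z$ is at most $3e^{-z}$. Integrating this tail bounds the conditional mean of $e^{Z_i/2}$ by $4$. Iterated conditioning gives $\mathbb E\exp(\frac12\sum_iZ_i)\le4^C$.

By Markov's inequality and a union bound, $\sum_iZ_i\le D$ for all $j$ and $g$, except with probability

$$L\,|\mathcal N|\,4^Ce^{-D/2}\le\delta/3 .$$

Since $Z_i\ge0$, the same bound holds for every intermediate coreset.

Now let $f\in\mathcal F$ be within $\rho$ of $g\in\mathcal N$. Then

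$$|\hat f_i-\bar f(x_i)|\le2\rho+\big(\widehat{\mathrm{sd}}_i(f)+\rho\big)\sqrt{2Z_i/m}+3HZ_i/m .$$

Using $\omega_i\ge1$, $D/m\le\beta^2$ and $\beta H\le10^{-5}$, we obtain

$$\Big(\sum_{i\in\mathcal C_j}\frac{(\hat f_i-\bar f(x_i))^2}{\omega_i^2}\Big)^{1/2}\le2\rho\sqrt C+\sqrt2\,\beta\,(S_j(f)+\rho)+3H\beta^2\le2\beta S_j(f)+\beta. \tag{A.1}$$

*Part (a).* Take $\theta$ from Lemma 6.1(a). Let $Y$ have rows $\phi(x_i)^\top/\omega_i$, and let $y_i=(\hat f_i-Q_\theta(x_i))/\omega_i$. Then

$$\mathrm{LS}_j(f)-\theta=\Lambda_j^{-1}Y^\top y-\lambda\Lambda_j^{-1}\theta .$$

Since $\Lambda_j=\lambda I_d+Y^\top Y$, (A.1) gives

$$\|\mathrm{LS}_j(f)-\theta\|_{\Lambda_j}\le\|y\|_2+\sqrt\lambda\,\|\theta\|_2\le\big(2\beta S_j(f)+\beta+8\zeta\big)+8\beta .$$

Apply the Cauchy–Schwarz inequality and add $|Q_\theta(x)-\bar f(x)|\le8\mathcal I\le8\zeta\psi$.

*Part (b).* Condition on the history before an entry is sampled. The variable $X=\gamma^2(V^\circ(s')-PV^\circ(x_i))^2$ lies in $[0,H^2]$ and has mean at most $\sigma(x_i)^2$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{X/H^2}\le e^{2\sigma(x_i)^2/H^2}$.

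By Markov's inequality, except with probability $e^{-D}$, the sample mean of $X$ is at most

$$2\sigma(x_i)^2+H^2D/m\le2\sigma(x_i)^2+1 .$$

This sample mean bounds $\widehat{\mathrm{sd}}_i(\gamma V^\circ)^2$ from above. A union bound over all entries costs $LCe^{-D}\le\delta/3$. $\square$

### A.4 Proof of Lemma 6.3

If $\tau\ge2H$, then $h_{v,\tau}=0$. Otherwise

$$f=\tfrac\gamma2h_{v,\tau}=\gamma[V_{v/2}-\tau/2]_+$$

belongs to $\mathcal F$. It vanishes on $\mathcal H_j$, and hence on every sample stored in $\mathcal C_0$. So $\mathrm{LS}_0(f)=0$ and $S_0(f)=0$. No pair $x\in\mathcal H_j\times\mathcal A$ fails check $0$, so Lemma 6.2(a) with $\psi=1$ gives $\bar f(x)\le\xi$. $\square$

### A.5 Proof of Lemma 6.4

*One tangent.* Fix $t\in[0,H]$, and put $\alpha=2ct\in[0,1]$ and $\tau=B+ct^2$. For every real $q$,

$$\tau-\alpha q=B-cq^2+c(q-t)^2. \tag{A.2}$$

The hypothesis therefore implies $|Q_w-Q^\circ|\le\tau-\alpha Q^\circ$ on $\mathcal H_j\times\mathcal A$. Equivalently, $Q_{v^+}\le\tau$ and $Q_{v^-}\le\tau$ on that set, where

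$$v^+=w-(1-\alpha)w^\circ,\qquad v^-=(1+\alpha)w^\circ-w .$$

Both vectors have norm at most $W$. By Lemma 6.3, the function $g_t=h_{v^+,\tau}+h_{v^-,\tau}\ge0$ satisfies $\gamma Pg_t\le4\xi$ on $\mathcal H_j\times\mathcal A$.

We claim that at *every* state of $\mathcal S$,

$$|V_w-V^\circ|+\alpha V^\circ\le\tau+\mathcal I+g_t. \tag{A.3}$$

For the first sign, subadditivity gives $U_w\le(1-\alpha)U_{w^\circ}+U_{v^+}$. Also $U_{w^\circ}\le V^\circ+\mathcal I$, because $Q^\circ\le H+\mathcal I$. As $V_w\le H$, it follows that

$$V_w-(1-\alpha)V^\circ\le\mathcal I+\min(U_{v^+},2H)\le\mathcal I+\tau+h_{v^+,\tau}.$$

For the other sign, subadditivity gives $(1+\alpha)U_{w^\circ}\le U_w+U_{v^-}$. At a state where $U_w\le H$, this yields

$$(1+\alpha)V^\circ-V_w\le\min(U_{v^-},2H)\le\tau+h_{v^-,\tau}.$$

At a state where $U_w>H$ we have $V_w=H$. The left side is then at most $\alpha H=2ctH\le cH^2+ct^2\le\tau$. This proves (A.3).

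*Choosing the tangents.* Fix $x\in\mathcal H_j\times\mathcal A$, write $\mu=PV^\circ(x)$, and let

$$T=[0,H]\cap\big(\{\mu\}\cup\{\mu\pm2^l:\ l=0,1,2,\dots\}\big).$$

Then $|T|\le L$. Every $q\in[0,H]$ has a point $t\in T$ with

$$(q-t)^2\le1+\tfrac14(q-\mu)^2 .$$

Indeed, take $t=\mu$ if $|q-\mu|<1$. If $2^l\le|q-\mu|<2^{l+1}$, take the point at distance $2^l$ from $\mu$ in the direction of $q$.

At each state, apply (A.2) and (A.3) with the point $t$ chosen for $q=V^\circ$. This gives, on all of $\mathcal S$,

$$|V_w-V^\circ|\le B-c(V^\circ)^2+c+\tfrac c4(V^\circ-\mu)^2+\mathcal I+\sum_{t\in T}g_t .$$

Taking expectations under $P(\cdot|x)$ and multiplying by $\gamma$ yields

$$\gamma P|V_w-V^\circ|(x)\le\gamma B-c\gamma\mu^2-\tfrac34c\,\sigma(x)^2+c+\mathcal I+4L\xi .$$

Finally, $|Q^\circ(x)-\mu|\le|R(x)-(1-\gamma)\mu|+\mathcal I\le2$. Hence

$$Q^\circ(x)^2\le\mu^2+4H+4\le\gamma\mu^2+9H .$$

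Substituting this and using $c\le cH$ completes the proof. $\square$

### A.6 Proof of Lemma 6.5

We first bound the iterates. The vector $\mathrm{LS}_j(f)$ minimizes

$$\sum_{i\in\mathcal C_j}\omega_i^{-2}(Q_w(x_i)-\hat f_i)^2+\lambda\|w\|_2^2 .$$

For a target in $[0,H]$, the objective at $w=0$ is at most $CH^2$. So in every pass and for all $j,k$,

$$\|w_{j,k}\|_2\le H\sqrt{C/\lambda}=W-2b. \tag{A.4}$$

Write $w=w_{j,0}$, $u=u_j$ and $\sigma_w(x)^2=\gamma\operatorname{Var}_x(V_w)$. All pairs below lie in $\mathcal H_{j-1}\times\mathcal A$.

Every $f\in\mathcal F$ has $S_0(f)\le H/2$. By Lemma 6.2(a), the level-0 predictions for $\gamma V_w$ and $\gamma V_w^2/H$ have error at most $\beta H+\xi\le1/4$. So $\hat\nu_j$ is within $\frac H4+\frac14(2H+\frac14)\le H$ of

$$\gamma P(V_w^2)-(\gamma PV_w)^2=\sigma_w^2+\gamma(1-\gamma)(PV_w)^2\in[\sigma_w^2,\ \sigma_w^2+H].$$

Since $u^2\ge H$, definition (4.1) gives

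$$\sigma_w^2\le u^2\psi_j^2\le\sigma_w^2+3u^2. \tag{A.5}$$

Next let $v=w-w^\circ$ and $g=[\,|V_w-V^\circ|-u\,]_+$. At every state, $|V_w-V^\circ|$ is at most both $H$ and $\max(U_v,U_{-v})$. Thus $g\le H$ and $g\le h_{v,u}+h_{-v,u}$. Lemma 6.3 at level $j-1$ gives $\gamma P(g^2)\le4H\xi\le u^2$. By the triangle inequality in $L^2$,

$$|\sigma_w-\sigma|\le\Big(\gamma P\big[(V_w-V^\circ)^2\big]\Big)^{1/2}\le2u .$$

Together with (A.5), this yields $\sigma\le u\psi_j+2u\le3u\psi_j$ and $\psi_j\le\sigma/u+2+\sqrt3$. $\square$

### A.7 Proof of Lemma 6.6

We use induction on $j$, proving the statement for all passes at once. Write $u=u_j$, $\eta=\eta_j$, $Q_k=Q_{w_{j,k}}$ and $V_k=V_{w_{j,k}}$.

*Starting point and weights.* For $j=0$ we have $|Q_0-Q^\circ|\le2H=u$, and (6.2) holds everywhere because $\sigma\le H$.

For $j\ge1$, level $j-1$ is also reliable. In every pass that clears it, (6.1), (6.3) and (6.4) give

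$$|Q_0-Q^\circ|\le u_{j-1}/16+u_{j-1}/4\le u\qquad\text{on }\mathcal H_{j-1}\times\mathcal A .$$

So (6.2) holds in every such pass, by Lemma 6.5. Each entry of $\mathcal C_j$ was created in such a pass, at a state in that pass's set $\mathcal H_{j-1}$. In both cases, therefore,

$$\sigma(x_i)\le3u\,\omega_i\qquad\text{for all }i\in\mathcal C_j. \tag{A.6}$$

Now fix a pass that clears level $j$, put $c=2\eta/H$, and use induction on $k$. Inequality (6.4) holds for $k=0$ because $c(Q^\circ)^2\le8H\eta$. Assume it holds for $k-1$.

*Bellman error.* By (6.3) and (6.4), $|V_{k-1}-V^\circ|\le2u$ on $\mathcal H_j$, and hence on all stored next states. Lemma 6.2(b), (A.6) and $u\ge1$ give

$$\widehat{\mathrm{sd}}_i(r+\gamma V_{k-1})\le1+\big(\sqrt2\,\sigma(x_i)+1\big)+2u\le9u\,\omega_i .$$

The target lies in $\mathcal F$ by (A.4). Apply Lemma 6.2(a) with $\psi=\psi_j(x)$, then (6.2) and $u\ge\sqrt H$. On $\mathcal H_j\times\mathcal A$ this gives

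$$|Q_k-R-\gamma PV_{k-1}|\le\Big(4+\frac\sigma{\sqrt H}\Big)(18\beta u+\xi)\le5\Big(1+\frac{\sigma^2}H\Big)(27\beta u+16\zeta)\le\eta\Big(1+\frac{\sigma^2}H\Big).$$

This is (6.5).

*Propagation.* Let $B=\gamma^{k-1}u+22H\eta$, so $B\ge cH^2$. By (6.3), $\eta\le1/44$, so $c\le1/(2H)$. Lemma 6.4 therefore applies to $w_{j,k-1}$. Combining it with (6.5) and Lemma 6.1(b),

$$\begin{aligned}|Q_k-Q^\circ|&\le\eta(1+\sigma^2/H)+\mathcal I+\gamma P|V_{k-1}-V^\circ|\\&\le\gamma B-c(Q^\circ)^2-\frac{\eta}{2H}\sigma^2+21\eta+2\mathcal I+4L\xi .\end{aligned}$$

Since $3\le L\le4u$, we have $2\mathcal I+4L\xi\le144\beta u+65L\zeta\le\eta$. Also $\gamma B+22\eta=\gamma^ku+22H\eta$. This proves (6.4) for $k$. $\square$

### A.8 Proof of Lemma 6.7

*Total variance.* Let $G=H-V^\circ$. For any $x=(s,a)$,

$$\gamma PV^\circ(x)\le\min(Q^\circ(x)+\mathcal I,\,H)\le V^\circ(s)+1 .$$

Hence $PV^\circ(x)\le V^\circ(s)+2$, which means $PG(x)\ge[G(s)-2]_+$. It follows that $\gamma(PG(x))^2\ge(PG(x))^2-H\ge G(s)^2-5H$, and so

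$$\sigma(x)^2=\gamma P(G^2)(x)-\gamma(PG(x))^2\le\gamma P(G^2)(x)-G(s)^2+5H .$$

Along the trajectory $(x_t)$ of any policy, the discounted sum telescopes to $\mathbb E\sum_t\gamma^t\sigma(x_t)^2\le5H^2$. Thus

$$\mathbb E\sum_{t\ge0}\gamma^t\big(1+\sigma(x_t)^2/H\big)\le6H. \tag{A.7}$$

*The policy.* Keep the notation of A.7. Let $\bar V(s)$ be the truncation to $[0,H]$ of

$$\max_a\max_{1\le k\le K}\big(Q_k(s,a)-\gamma^kH\big).$$

Then $V_k-\gamma^kH\le\bar V$ on $\mathcal S$ for $0\le k\le K$. For $k=0$ this holds because the left side is nonpositive.

Let $s\in\mathcal H_j$ and $x=(s,\pi_j(s))$, and let $k$ attain the maximum in (4.3). By (6.5),

$$Q_k(x)-\gamma^kH\le R(x)+\gamma P\big(V_{k-1}-\gamma^{k-1}H\big)(x)+\eta\big(1+\sigma(x)^2/H\big).$$

Replace $V_{k-1}-\gamma^{k-1}H$ by its upper bound $\bar V$. The right side is then nonnegative, so it also bounds the truncation of the left side:

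$$\bar V(s)\le R(x)+\gamma P\bar V(x)+\eta\big(1+\sigma(x)^2/H\big).$$

Iterate this inequality along $\pi_j$ from $s_0$. Stop at time $K$ or on first leaving $\mathcal H_J\subseteq\mathcal H_j$, whichever comes first. Rewards are nonnegative and $\bar V\le H$, so (A.7) gives

$$\bar V(s_0)\le V_{\pi_j}(s_0)+6H\eta+\gamma^KH+Hp_j .$$

In the other direction, (6.4), $u\le2H$ and Lemma 6.1(b) give

$$\bar V(s_0)\ge V_K(s_0)-\gamma^KH\ge V^*(s_0)-H\mathcal I-22H\eta-3\gamma^KH .$$

Combine the two bounds and use $\mathcal I\le\eta$. $\square$

### A.9 Proof of Proposition 5.3

Write $d'=d-1$.

*Part 1.* Let $\Delta=64\varepsilon/H\le1/2$ and $\mathcal A=\{\pm1\}^{d'}$. There are two states. One is absorbing, with zero reward and zero features. At $s_0$ the reward is $1$ and $\phi(s_0,a)=(1,a)/\sqrt d$. For a hidden $z\in\{\pm1\}^{d'}$, action $a$ leaves $s_0$ with probability

$$q_z(a)=\frac{1-\Delta\langle z,a\rangle/d'}{2H}\in\Big[\frac1{4H},\frac3{4H}\Big].$$

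Each backup $1+\gamma(1-q_z(a))V_v(s_0)$ is linear in $\phi$, with a coefficient of norm at most $2\sqrt d\,H$. So $\mathcal I=0$.

Given the returned policy, let $F$ be the expected fraction of coordinates in which its action at $s_0$ differs from $z$. Its value is

$$\frac{H}{1+\frac\gamma2(1-\Delta+2\Delta F)} .$$

The denominator is at most $2$, and $\gamma\ge1/2$. So the error is at least $H\Delta F/8=8\varepsilon F$.

Flipping one coordinate of $z$ changes $q_z(a)$ by $\Delta/(Hd')$. The Bernoulli bound $\mathrm{KL}(q,q')\le(q-q')^2/(q'(1-q'))$ shows that each query contributes divergence at most $8\Delta^2/(Hd'^2)$. Under the stated budget, the total divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For uniform $z$, each coordinate is therefore wrong with probability at least $1/4$. Thus $\mathbb EF\ge1/4$, which forces $\mathbb P(F>1/8)\ge1/7$. The same bound then holds for some fixed $z$.

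*Part 2.* Let $\alpha=2\sqrt{\ln A/d'}$ and $\Delta=\iota/\alpha\le1$. There are unit vectors $y_1,\dots,y_A\in\mathbb R^{d'}$ whose pairwise inner products are at most $\alpha$ in absolute value. Indeed, for normalized random sign vectors, Hoeffding's inequality shows that each pair violates this with probability at most $2/A^2$.

Take one state, features $\phi(s_0,a)=(1,y_a)/\sqrt2$, and the deterministic reward $\Delta\mathbf 1\{a=a^*\}$. The vector $\sqrt2\,(\gamma V_v(s_0),\Delta y_{a^*})$ has norm at most $2H$ and approximates the backup of $V_v$ within $\alpha\Delta=\iota$. So $\mathcal I\le\iota$.

Draw $a^*$ uniformly, and couple the run with one in which all rewards are zero. The runs agree unless the latter queries $a^*$, which has probability at most $1/8$. The output of the latter gives $a^*$ mass at least $1/2$ with probability at most $2/A\le1/4$. Outside these two events the error is at least $H\Delta/2$, which is the stated bound. Averaging over $a^*$ gives the required instance. $\square$

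## B Auxiliary Lemmas

**Lemma B.1** (Hao et al. [2022], Lemma 5.1 and Appendix A.4, with $\tau=1$). Let $\lambda>0$, and let $y_1,\dots,y_t\in\mathbb R^d$ have norm at most $1$. If

$$y_i^\top\Big(\lambda I_d+\sum_{l<i}y_ly_l^\top\Big)^{-1}y_i>1\qquad\text{for every }i,$$

then $t\le4d\ln(2+2/\lambda)$.

**Lemma B.2** (Audibert et al. [2009], Theorem 1). Let $X_1,\dots,X_m$ be i.i.d. with values in $[0,H]$. Let $\bar X$ be their average and $\hat s^2=\frac1m\sum_l(X_l-\bar X)^2$. For every $z>0$, with probability at least $1-3e^{-z}$,

$$|\bar X-\mathbb EX_1|\le\hat s\sqrt{2z/m}+3Hz/m .$$
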